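\documentclass[journal,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Nested Independent Sets and the Redundancy of Function-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Premlal and Rajan showed that a systematic code protecting a function $f$ of a message in $\F_q^k$ against $t$ errors has redundancy at least $k-\log_q\alpha$, where $\alpha$ is the independence number of a graph determined by $f$. We replace independent sets by nested independent sets and obtain, for every non-constant $f$, a lower bound that is never smaller. Over sufficiently large fields, it determines the optimal redundancy of every non-constant function within a factor $\e/(\e-1)+\varepsilon$, up to an additive $O(1+\log_q k)$. For almost all functions it is asymptotically exact in the following range. Let $q,t\to\infty$ with $k/t=q^{\kappa+o(1)}$ and $\kappa>1$, and let the values lie in a set of size $M=q^{(\ell+o(1))t}$ with $0<\ell\le\kappa-1/\kappa$. Then almost every function has optimal redundancy $(2+\frac{\kappa}{\kappa+1}\ell+o(1))t$ and none needs more, whereas the Premlal--Rajan bound is at most $(\ell+o(1))t$. For a fixed field, with $t$ and $k/t$ large and $M=\lceil(k/t)^{\theta t}\rceil$, $0<\theta<1$, we place the redundancy of almost every function between the lengths of two optimal classical codes of minimum distance close to $(2-\theta)t$.
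\end{abstract}

\section{Introduction}
A receiver that needs only one attribute of a message can often be served with fewer parity symbols than a receiver that needs the whole message. Function-correcting codes (FCCs), introduced by Lenz, Bitar, Wachter-Zeh and Yaakobi \cite{FCC}, make this precise. The sender appends a parity word to a message $u\in\F_q^k$, and the receiver must recover $f(u)$ after at most $t$ symbol errors. The central quantity is the least possible parity length $r_f(k,t)$.

It is shown in \cite{FCC} that FCCs are equivalent to codes with irregular distance requirements, and to large independent sets of a graph that depends on $f$. These descriptions are exact but difficult to evaluate. The same work gives the lower bound $2t$, a Plotkin-type bound, and a scheme that assigns one parity word to each function value. Premlal and Rajan \cite{PR} proved that $r_f(k,t)\ge k-\log_q\alpha$, where $\alpha$ is the independence number of a graph on the messages alone, and they suggested looking for sharper graph-based bounds. Ly and Soljanin \cite{LyS} showed that $2t$ symbols suffice when $q\ge k+2t$ and raised the question of intermediate field sizes. Other work treats the Hamming weight \cite{GXZZ}, locally bounded functions \cite{local}, Hamming-type bounds \cite{data}, cliques of representative messages \cite{partition}, Plotkin-type bounds \cite{JHRR,JR} and linear encodings \cite{Ho}.

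The bound of \cite{PR} uses only the fact that nearby messages with different values have distinct parities. It therefore never exceeds $\log_q M$ for a function with $M$ values. In this paper, we also use the constraints that remain when parity symbols are deleted one at a time. They organise the messages into a tree of independent sets. The resulting bound has the same form as that of \cite{PR} and is still defined on the messages alone. Most of our work goes into showing how close it is to the optimum.

The proofs draw on several known ideas. Deleting parity symbols is the argument behind the Singleton bound. Our converse uses the layered encoding of Albanese \emph{et al.} \cite{PET}. To evaluate the bound, we apply the graph container method of Kleitman and Winston \cite{KW} and Sapozhenko \cite{Sap} at each internal node of the tree, together with Hoffman's eigenvalue argument \cite{Hae}. Containers were used to count codes in \cite{BTW}, and in combination with random lists in \cite{ST}. Our coding scheme adapts Linial's colouring method \cite{Lin}, which was applied to classical codes in \cite{LGF}.

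\subsection{Contributions and Organisation}
\begin{itemize}
\item For every field and every non-constant function, we give a lower bound $\rho(f)$ on the redundancy that is at least the bound of \cite{PR} and at least $2t$ (Section \ref{sec:lb}: Theorem \ref{thm:main}).

\item For $q\ge q_0(\varepsilon)$ and every non-constant $f$, we show that $r_f(k,t)\le(\frac{\e}{\e-1}+\varepsilon)(\rho(f)+\log_qk+2)+2$, where $\frac{\e}{\e-1}\approx1.582$ (Section \ref{sec:converse}: Theorem \ref{thm:converse}).

\item For $k\ge3200qt$, we estimate $\rho(f)$ for a random function, and we give a coding scheme that applies to every function. The two bounds agree to first order when $q,t\to\infty$, $k/t=q^{\kappa+o(1)}$ with $\kappa>1$, and $\log_qM=(\ell+o(1))t$ with $0<\ell\le\kappa-1/\kappa$. In this range the gain over \cite{PR} is a constant factor (Sections \ref{sec:eval}--\ref{sec:comp}: Theorems \ref{thm:random}--\ref{thm:asym}).

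\item For a fixed field, large $t$ and $k/t$, and $M=\lceil(k/t)^{\theta t}\rceil$ with $0<\theta<1$, we bound the redundancy of almost every function from both sides by lengths of classical codes of distance $(2-\theta\pm\delta)t$. This includes a small constant fraction of errors, where the gain over \cite{PR} is linear in $k$ (Section \ref{sec:fixed}: Corollary \ref{cor:fixed}).
\end{itemize}

\subsection{Notations}
We write $[M]=\{1,\dots,M\}$, $d_H$ for the Hamming distance and $\e$ for Euler's number. The integers $k$ and $t$ are positive, and $n=q^k$ is the number of messages. A sphere of radius $j$ in $\F_q^k$ has $S_j=\binom kj(q-1)^j$ points. A ball of radius $i$ among the words of length $r$ over $Q$ symbols has $V_Q(r,i)$ points. A \emph{random function} $f:\F_q^k\to[M]$ has independent and uniform values. For $I\subseteq\F_q^k$, we put $\widehat I=\{(u,f(u)):u\in I\}$.

\section{Preliminaries}

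\subsection{Graphs}
Graphs are finite and simple, and $\alpha(\G)$ is the independence number of $\G$. We use the following standard form of the container lemma \cite{KW,Sap}.

\begin{lem}\label{lem:container}
Let $\Gamma$ be a graph on a vertex set $Z$ and let $D>0$. For $T\subseteq Z$, let $Z_T$ be the set of vertices with no neighbour in $T$. Let $C(T)$ be the set of vertices of $Z_T$ with fewer than $D$ neighbours in $Z_T$. Then all degrees in the subgraph induced by $C(T)$ are less than $D$, and every independent set lies in $C(T)$ for some $T$ with $|T|\le|Z|/D$.
\end{lem}
\begin{IEEEproof}
The first claim holds because $C(T)\subseteq Z_T$. Given an independent set $I$, start with $T=\emptyset$. As long as some vertex of $I$ has at least $D$ neighbours in $Z_T$, add it to $T$. Each step removes at least $D$ vertices from $Z_T$, and $I\subseteq Z_T$ throughout. The process stops after at most $|Z|/D$ steps, with $I\subseteq C(T)$.
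\end{IEEEproof}

\subsection{Classical Error Correcting Codes}
Let $A_Q(r,d)$ be the largest size of a code of length $r$ and minimum distance at least $d$ over $Q$ symbols. Let $N_q(x,d)$ be the least length of a $q$-ary code with at least $x$ words and minimum distance at least $d$, where $x$ and $d$ may be real. We abbreviate $A=A_q(k,2t+1)$. The facts below can be found in \cite{MS}.

For $t\le k$, the Hamming bound gives $A\le n/S_t$. The Singleton bound gives $N_q(x,d)\ge\log_qx+d-1$ for $x>1$. The Gilbert bound, valid for every integer $Q\ge2$, gives
\begin{equation}\label{eq:GV}
A_Q(r,d)\ge \frac{Q^r}{V_Q(r,d-1)}\ge2^{-r}Q^{r-d+1}.
\end{equation}
The usual estimate for sums of binomial coefficients gives
\begin{equation}\label{eq:vol}
V_q(r,i)\le q^i\left(\frac{\e r}{2t}\right)^{2t}\qquad(0\le i\le2t\le r).
\end{equation}
The graph joining the points of $\F_q^k$ at distance exactly $j$ has eigenvalues $K_j(0),\dots,K_j(k)$, where $K_j$ is the Krawtchouk polynomial of degree $j$. We have $K_j(0)=S_j$, $K_0=1$, $K_{-1}=0$ and
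\begin{equation}\label{eq:rec}
(i+1)K_{i+1}(x)=\big((k-i)(q-1)+i-qx\big)K_i(x)-(q-1)(k-i+1)K_{i-1}(x).
\end{equation}

\subsection{Function-Correcting Codes}
\begin{defn}\cite{FCC}
An $(f,t)$-FCC of redundancy $r$ is an encoding $u\mapsto(u,p(u))$, with $p:\F_q^k\to\F_q^r$, such that
\[
d_H(u,v)+d_H(p(u),p(v))\ge2t+1\quad\text{whenever }f(u)\ne f(v).
\]
The least such $r$ is denoted by $r_f(k,t)$.
\end{defn}

For $0\le j\le2t$, let $\G_j$ be the graph on $\F_q^k$ that joins $u$ and $v$ when $f(u)\ne f(v)$ and $d_H(u,v)\le j$. The graph $\G_{2t}$ is denoted by $\G_f(t,k,0)$ in \cite{PR}. If $f$ is not constant, then $\G_1$ has an edge, and so $r_f(k,t)\ge2t$ \cite{FCC,LyS}.

\begin{thm}\label{thm:PR}\cite{PR}
For every function $f$ on $\F_q^k$, we have $r_f(k,t)\ge k-\log_q\alpha(\G_{2t})$.
\end{thm}

The preimage of each value is independent in $\G_{2t}$. Hence this bound is at most $\log_qM$ when $f$ has at most $M$ values.

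\section{A Lower Bound on Redundancy}

\subsection{Lower Bound from Nested Independent Sets}\label{sec:lb}
\begin{defn}
A \emph{nested independent set of depth $0$} is an independent set of $\G_{2t}$. For $1\le h\le2t$, a \emph{nested independent set of depth $h$} is an independent set of $\G_{2t-h}$ that is the union of $q$ nested independent sets of depth $h-1$, some of which may be empty. For non-empty $U\subseteq\F_q^k$, let $\alpha_h(U)$ be the largest size of a nested independent set of depth $h$ contained in $U$. Put
\[
\rho_h(U)=h+\log_q\frac{|U|}{\alpha_h(U)},\qquad \rho(f)=\max_U\rho_{2t}(U).
\]
\end{defn}
A subset of a nested independent set is a nested independent set of the same depth. The unions in the definition may therefore be taken to be disjoint.

\begin{thm}\label{thm:main}
For every non-constant function $f$ on $\F_q^k$ and every non-empty $U\subseteq\F_q^k$,
\[
r_f(k,t)\ge\rho(f)\ge\rho_{2t}(U)\ge\dots\ge\rho_1(U)\ge\rho_0(U).
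\]
Here $\rho_0(\F_q^k)$ is the bound of Theorem \ref{thm:PR}, and $\rho(f)\ge2t$.
\end{thm}
\begin{IEEEproof}
Take an $(f,t)$-FCC of redundancy $r$, so that $r\ge2t$. For $0\le h\le2t$ and $y\in\F_q^{r-h}$, let $I_y$ be the set of messages in $U$ whose parity begins with $y$. Two such parities differ in at most $h$ places. Hence messages in $I_y$ with different values are at distance at least $2t+1-h$, and $I_y$ is independent in $\G_{2t-h}$. For $h\ge1$, the set $I_y$ is the union of the $q$ sets obtained by appending a symbol to $y$. By induction, it is a nested independent set of depth $h$.

The $q^{r-h}$ sets $I_y$ cover $U$, so $q^{r-h}\alpha_h(U)\ge|U|$, that is, $r\ge\rho_h(U)$. The remaining claims follow from $\alpha_h(U)\le q\,\alpha_{h-1}(U)$ and $\alpha_{2t}(U)\le|U|$.
\end{IEEEproof}

Dropping the nesting condition gives a weaker bound in terms of ordinary independence numbers.
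\begin{corollary}\label{cor:single}
For non-constant $f$ and $0\le j\le2t$, we have $r_f(k,t)\ge2t-j+k-\log_q\alpha(\G_j)$.
\end{corollary}

\begin{rem}
If $f$ is linear, translates of nested independent sets are again nested independent sets. Averaging over translates gives $\alpha_h(U)\ge|U|\alpha_h(\F_q^k)/n$, so $\rho(f)=2t+k-\log_q\alpha_{2t}(\F_q^k)$.
\end{rem}

\begin{exmp}
Let $f$ be the syndrome map of a $q$-ary Hamming code with $l$ parity checks. Theorem \ref{thm:PR} gives at most $l$, whatever the value of $t$. A ball $U$ of radius $1$ is a clique of size $q^l$ in $\G_2$, so $\rho(f)\ge\rho_{2t-2}(U)=l+2t-2$. If $q\ge l+2t-1$, encoding $f(u)$ with a Reed--Solomon code of distance $2t$ shows that this is within one symbol of the optimum. This example does not use the nesting. Its effect is shown in Section \ref{sec:comp}.
\end{exmp}

\subsection{A Converse over Large Fields}\label{sec:converse}
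We now turn nested independent sets back into a code. Put $\gamma=\e/(\e-1)$. The next lemma adapts the construction of \cite{PET}, with the Gilbert bound in place of MDS codes, so that the length may be much larger than the field.

\begin{lem}\label{lem:pet}
For every $\varepsilon>0$ there is a $q_0$ with the following property. For all $q\ge q_0$ and $m\ge1$, there is a map $E:[q]^m\to\F_q^r$ with $r\le(\gamma+\varepsilon)m+2$ such that, for each $x\in[m]$, strings that differ in position $m-x+1$ have images at distance at least $x$.
\end{lem}
\begin{IEEEproof}
Let $s=\lceil2/\varepsilon\rceil$ and $r=\lceil(\gamma+2/s)m\rceil+1$. For $i\in[s]$, let layer $i$ consist of the positions $m-x+1$ with $(i-1)m/s<x\le im/s$. Empty layers are ignored. Let $m_i$ be the size of layer $i$, and put
\[
d_i=\lfloor im/s\rfloor,\qquad Q_i=\big\lceil8q^{m_i/(r-d_i)}\big\rceil .
\]
Since $r-d_i\ge r-m\ge r/3$, we have $Q_i^{r-d_i}\ge2^rq^{m_i}$. By \eqref{eq:GV}, layer $i$ can be encoded with a code of length $r$ and distance at least $d_i$ over $Q_i$ symbols.

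Every $x$ belonging to layer $i$ satisfies $x\le d_i\le x+m/s$. With $a=r-m/s$, we have $a-1\ge(\gamma+1/s)m$, and therefore
\[
\sum_i\frac{m_i}{r-d_i}\le\sum_{x=1}^m\frac1{a-x}\le\ln\frac{a-1}{a-1-m}\le\ln\frac{\gamma+1/s}{\gamma+1/s-1}=:\eta<1 .
\]
Thus $\prod_iQ_i\le9^sq^\eta\le q$ once $q$ is large in terms of $s$. In each of the $r$ coordinates, represent the tuple of symbols from all layers by one element of $\F_q$. Strings that differ in layer $i$ then have images at distance at least $d_i$.
\end{IEEEproof}

\begin{thm}\label{thm:converse}
For every $\varepsilon>0$ there is a $q_0$ such that, for all $q\ge q_0$, all $k$ and $t$, and every non-constant function $f$ on $\F_q^k$,
\[
\rho(f)\le r_f(k,t)\le\left(\frac{\e}{\e-1}+\varepsilon\right)\big(\rho(f)+\log_qk+2\big)+2 .
\]
\end{thm}
\begin{IEEEproof}
Put $w=q^{\rho(f)-2t}\ge1$. Every non-empty $U$ contains a nested independent set of depth $2t$ and size at least $|U|/w$. Removing such sets greedily partitions $\F_q^k$ into at most $w\ln n+1\le wkq$ parts.

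Give each message an address. It starts with the index of the message's part, written with $\lceil\log_q(wkq)\rceil$ symbols. The next $2t$ symbols specify the successive subsets of depths $2t-1,\dots,0$ that contain the message. The length of an address is $m\le\rho(f)+\log_qk+2$.

Messages whose addresses share their first $m-2t+j$ symbols lie in a common independent set of $\G_j$. So if $f(u)\ne f(v)$ and $d_H(u,v)=j\le2t$, the addresses of $u$ and $v$ differ in a position $m-x+1$ with $x\ge2t+1-j$. Applying the map of Lemma \ref{lem:pet} to the addresses gives the parities of an $(f,t)$-FCC.
\end{IEEEproof}

\section{Redundancy for Almost All Functions}
Throughout this section, we assume that
\begin{equation}\label{eq:standing}
k\ge3200qt,\qquad 2\le M\le S_{2t}.
\end{equation}
The first condition implies that
\begin{equation}\label{eq:growth}
\frac{S_{i+1}}{S_i}=\frac{(k-i)(q-1)}{i+1}\ge\frac{kq}{8t}\ge400q^2\qquad(0\le i<2t).
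\end{equation}
Let $j_0$ be the least integer with $S_{j_0}\ge M$, so that $1\le j_0\le2t$, and put
\[
R=\log_qM+2t-j_0 .
\]
We compare both the lower bound and the coding scheme with $R$.

\subsection{Nested Independent Sets of a Random Function}\label{sec:eval}
The plan is to construct a small family of subsets of $\F_q^k\times[M]$, each of size at most $2n$, such that for every $f$ and every nested independent set $I$ of a given depth, one member contains $\widehat I$. We need three lemmas.

\begin{lem}\label{lem:sparse}
Let $j$ be even with $2\le j\le2t$, and put $\lambda_j=(400j/(qk))^{j/2}$. Then $\lambda_j\le(2q)^{-j}$. If each point of $X\subseteq\F_q^k$ is at distance exactly $j$ from at most $D$ points of $X$, then
\[
|X|\le n\left(\lambda_j+D/S_j\right).
\]
\end{lem}
\begin{IEEEproof}
The first claim follows from $k\ge1600qj$. Put $\sigma=\sqrt{jk/q}$ and $x_0=k(q-1)/q$. Then $j\le\sigma\le k/80$ and $x_0\ge k/2$.

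By \eqref{eq:rec}, the zeros $x_1,\dots,x_j$ of $K_j$ are the eigenvalues of a real symmetric tridiagonal matrix. Its diagonal entries are $x_0-i(q-2)/q$ for $0\le i<j$. Its off-diagonal entries are $\sqrt{i(q-1)(k-i+1)}/q\le\sigma$ for $1\le i<j$. By Gershgorin's theorem, all zeros lie in $[x_0-3\sigma,x_0+2\sigma]$, and in particular they exceed $k/4$.

Now $K_j(x)=S_j\prod_i(1-x/x_i)$. Outside this interval the product is non-negative, since $j$ is even. Inside it, each factor has absolute value at most $20\sigma/k$. Hence $K_j(x)\ge-\lambda_jS_j$ for all real $x$.

Let $\mathbf G$ be the adjacency matrix of the distance-$j$ graph. Splitting the indicator vector $\mathbf 1_X$ into its constant part and the orthogonal remainder gives
\[
D|X|\ge\mathbf 1_X^{\mathsf T}\mathbf G\,\mathbf 1_X\ge S_j|X|^2/n-\lambda_jS_j|X|,
\]
which proves the second claim.
\end{IEEEproof}

For $T\subseteq\F_q^k\times[M]$, define $g_T:\F_q^k\to[M]$ by $g_T(u)=a$, where $(v,a)\in T$ minimises $d_H(u,v)$. Ties are broken by a fixed order, and $g_\emptyset=1$.

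\begin{lem}\label{lem:leaf}
Let $f:\F_q^k\to[M]$ and let $I$ be independent in $\G_{2t}$. There is a set $T$ with $|T|\le A$ such that $g_T=f$ on $I$.
\end{lem}
\begin{IEEEproof}
Let $P$ be a maximal subset of $I$ with pairwise distances at least $2t+1$, and let $T=\widehat P$. A point of $P$ nearest to $u\in I$ is within distance $2t$ of $u$. By independence, it has the value $f(u)$.
\end{IEEEproof}

\begin{lem}\label{lem:agree}
Let $b\ge1$, and let $\mathcal W$ be a fixed family of subsets of $\F_q^k\times[M]$. Suppose that each member is determined by a set of at most $b$ elements, chosen from a fixed set of fewer than $n^3$ elements. With probability at least $1-1/n$, a random function $f$ satisfies
\[
|\{u:(u,f(u))\in W\}|\le2|W|/M+4b\ln n\qquad\text{for all }W\in\mathcal W .
\]
\end{lem}
\begin{IEEEproof}
We have $|\mathcal W|\le n^{3b}$. For a fixed $W$, the left side is a sum $Y$ of independent indicators with mean $|W|/M$. Thus $\mathbb E[\e^Y]\le\exp((\e-1)|W|/M)$. By Markov's inequality, the bound fails for $W$ with probability at most $n^{-4b}$. A union bound completes the proof.
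\end{IEEEproof}

\begin{thm}\label{thm:random}
Assume \eqref{eq:standing}, and let $J$ be even with $2\le J\le2t$. With probability at least $1-q^{-k}$, a random function $f:\F_q^k\to[M]$ satisfies
\begin{equation}\label{eq:alpha}
\alpha_{2t-J}(\F_q^k)\le\frac{4n}{M}+4\left(\frac{5q^4n}{S_J}+q^{2t-J}A\right)\ln n .
\end{equation}
In particular, with probability at least $1-q^{-k}$,
\begin{equation}\label{eq:rho}
\rho(f)\ge\min\{R,\ k-\log_qA_q(k,2t+1)\}-\log_qk-10 .
\end{equation}
\end{thm}
\begin{IEEEproof}
For now, let $f:\F_q^k\to[M]$ be arbitrary, and let $I$ be a nested independent set of depth $2t-J$. Taking two steps of its decomposition at a time gives a complete $q^2$-ary tree with levels $j=J,J+2,\dots,2t$. Level $j$ has $q^{j-J}$ nodes. A node $\nu$ at level $j$ carries an independent set $I_\nu$ of $\G_j$. The root carries $I$, and the set at an internal node is the union of the sets at its children.

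We regard partial functions from $\F_q^k$ to $[M]$ as sets of pairs. Working up from the leaves, we give each node a set $T_\nu$, a partial function $g_\nu$ and a set $E_\nu$ of pairs, such that
\begin{equation}\label{eq:inv}
\widehat{I_\nu}\subseteq g_\nu\cup\bigcup_{\nu'}E_{\nu'},
\end{equation}
where $\nu'$ runs over $\nu$ and its descendants.

\emph{Leaves.} Take $T_\nu$ from Lemma \ref{lem:leaf}, and put $g_\nu=g_{T_\nu}$ and $E_\nu=\emptyset$.

\emph{Internal nodes.} Let $\nu$ be at level $j<2t$, and let $Z$ be the union of the partial functions at its children. Each message occurs in at most $q^2$ pairs of $Z$. Join $(u,a),(v,a')\in Z$ when $d_H(u,v)=j$ and $a\ne a'$. The set $\widehat{I_\nu}\cap Z$ is independent in this graph. Apply Lemma \ref{lem:container} with
\[
D_j=S_j(2q)^{-(j-J+2)} .
\]
This gives $T_\nu\subseteq Z$ with $|T_\nu|\le q^2n/D_j$, and a container $C=C(T_\nu)\supseteq\widehat{I_\nu}\cap Z$. Let $X$ be the set of messages that occur in at least two pairs of $C$. Let $E_\nu$ consist of the pairs of $C$ whose message lies in $X$, and let $g_\nu=C\setminus E_\nu$. Then $g_\nu$ is a partial function, and \eqref{eq:inv} follows from the same statement for the children.

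Fix $u\in X$ and a pair $(u,a)\in C$. Each $v\in X$ at distance $j$ from $u$ occurs in $C$ with a value other than $a$, and so supplies a neighbour of $(u,a)$ in $C$. There are thus fewer than $D_j$ such $v$. Lemma \ref{lem:sparse} and $J\ge2$ give
\[
|E_\nu|\le q^2|X|\le2q^2n\,(2q)^{-(j-J+2)} .
\]

\emph{Sizes.} Let $W$ be the union of the partial function at the root and all the sets $E_\nu$. By \eqref{eq:inv}, $\widehat I\subseteq W$. Summing over the internal levels,
\[
|W|\le n+\sum_jq^{j-J}\cdot2q^2n(2q)^{-(j-J+2)}=n+\frac n2\sum_j2^{-(j-J)}\le2n .
\]
Using \eqref{eq:growth}, we also have
\[
\sum_\nu|T_\nu|\le\sum_j\frac{4q^4n\,(2q^2)^{j-J}}{S_j}+q^{2t-J}A\le\frac{5q^4n}{S_J}+q^{2t-J}A=:b .
\]

\emph{Counting.} The sets $T_\nu$ determine every $g_\nu$ and $E_\nu$, and hence $W$, without further reference to $f$ or $I$. Together they form a set of at most $b$ triples $(\nu,u,a)$, out of at most $2q^{2t}nM<n^3$ possible triples. Let $\mathcal W$ consist of all sets $W$ that arise from some $f$ and some $I$. This family is not random, and Lemma \ref{lem:agree} gives \eqref{eq:alpha}.

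Finally, take the even $J\in\{j_0,j_0+1\}$. Then $S_J\ge M$, so the right side of \eqref{eq:alpha} is at most $25q^4k\ln q\cdot\max\{n/M,q^{2t-J}A\}$. Since $25\ln q\le q^5$ and $\rho(f)\ge\rho_{2t-J}(\F_q^k)$, we obtain \eqref{eq:rho}.
\end{IEEEproof}

\subsection{A Coding Scheme for Every Function}
In place of one parity word for each value, we use a short list, from which each message chooses according to its own neighbourhood. Let $\Delta_j$ be the largest number of values that $f$ takes on a sphere of radius $j$. The next theorem does not need \eqref{eq:standing}.

\begin{thm}\label{thm:scheme}
Let $\mathcal C\subseteq\F_q^r$ be non-empty, and let $\beta(i)$ be the largest number of words of $\mathcal C$ within distance $i$ of one word of $\mathcal C$. There is an $(f,t)$-FCC of redundancy $r$ if
\begin{equation}\label{eq:scheme}
|\mathcal C|\ge2qk\sum_{j=1}^{2t}\Delta_j\,\beta(2t-j).
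\end{equation}
\end{thm}
\begin{IEEEproof}
Give each value of $f$ a list of $qk$ words, all chosen independently and uniformly from $\mathcal C$. Call a word \emph{blocked for $u$} if, for some $v$ with $f(v)\ne f(u)$, it is within distance $2t-d_H(u,v)$ of a word in the list of $f(v)$.

Condition on all lists except that of $f(u)$. By \eqref{eq:scheme}, at most half of $\mathcal C$ is blocked for $u$. So the whole list of $f(u)$ is blocked with probability at most $2^{-qk}<q^{-k}$. Hence there are lists for which every $u$ has an unblocked word $p(u)$ in the list of $f(u)$. These words are the parities of an $(f,t)$-FCC.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
Assume \eqref{eq:standing}, and put $R'=R+2\log_qk+3$. Every $f:\F_q^k\to[M]$ satisfies
\[
r_f(k,t)\le R'+2t\log_q(8R'/t).
\]
\end{corollary}
\begin{IEEEproof}
For $j\ge j_0$, we have $\Delta_jq^{-j}\le Mq^{-j_0}$. For $j<j_0$, \eqref{eq:growth} gives $\Delta_jq^{-j}\le S_jq^{-j}\le S_{j_0-1}q^{1-j_0}<Mq^{1-j_0}$. In both cases, $\Delta_jq^{2t-j}\le q^{R+1}$.

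Since $M>S_{j_0-1}\ge q^{j_0-1}$, the number $z=R'/(2t)$ is at least $1$. Take $r=\lfloor R'+2t\log_q(16z)\rfloor$ and $\mathcal C=\F_q^r$. Then $2t\le r\le2t(z+4+\log_2z)\le10tz$, so \eqref{eq:vol} gives $\beta(2t-j)\le q^{2t-j}(16z)^{2t}$. As $4t\le k$, the right side of \eqref{eq:scheme} is at most $qk^2q^{R+1}(16z)^{2t}=q^{R'-1}(16z)^{2t}\le q^r$.
\end{IEEEproof}

\subsection{Optimal Redundancy over Large Fields}
\begin{thm}\label{thm:asym}
Fix $\kappa>1$ and $0<\ell\le\kappa-1/\kappa$. Let $q\to\infty$ and $t\to\infty$, at arbitrary relative rates, with $k/t=q^{\kappa+o(1)}$ and $\log_qM=(\ell+o(1))t$. Then
\[
\max_{f:\F_q^k\to[M]}r_f(k,t)=\left(2+\frac{\kappa}{\kappa+1}\,\ell+o(1)\right)t .
\]
For all but a fraction $o(1)$ of these functions, both $r_f(k,t)$ and $\rho(f)$ have the same asymptotic value.
\end{thm}
\begin{IEEEproof}
From $(k/j)^j\le\binom kj\le(\e k/j)^j$, we get $\log_qS_j=(\kappa+1)j+o(t)$, uniformly for $j\le2t$. Thus \eqref{eq:standing} eventually holds, $j_0=(\frac{\ell}{\kappa+1}+o(1))t$, and $R=(2+\frac{\kappa}{\kappa+1}\ell+o(1))t$. Also, $\log_qk=\kappa+o(1)+\log_qt=o(t)$. Corollary \ref{cor:upper} now gives $r_f(k,t)\le R+o(t)$ for every $f$.

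The assumption on $\ell$ is equivalent to $2+\frac{\kappa}{\kappa+1}\ell\le\kappa+1$. So the Hamming bound gives $k-\log_qA\ge\log_qS_t\ge R-o(t)$. By Theorem \ref{thm:random}, a random function has $\rho(f)\ge R-o(t)$ with probability tending to $1$. It is also non-constant with probability tending to $1$, and Theorem \ref{thm:main} completes the proof.
\end{IEEEproof}

\subsection{Comparison with Earlier Bounds}\label{sec:comp}
Table \ref{tab} lists the bounds in the range of Theorem \ref{thm:asym}. The Plotkin-type bounds of \cite{FCC,data,JR} divide a sum of required distances by the largest number of pairs that one coordinate can separate. Each required distance is at most $2t$, and one coordinate can separate a fraction at least $1-1/q$ of the pairs. These bounds are therefore at most $2tq/(q-1)$. The last row of the table follows from the Singleton and Gilbert bounds.

\begin{table}[ht]
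\centering
\caption{Leading coefficient of $t$ in the range of Theorem \ref{thm:asym}}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Bound & Coefficient & $\kappa=3,\ \ell=2$\\
\hline
Lower: Premlal and Rajan \cite{PR} & $\le\ell$ & $\le2$\\
Lower: $2t$, and Plotkin-type bounds & $\le2$ & $\le2$\\
Lower: any one graph $\G_j$, if $\log t=o(\log q)$ (Proposition \ref{prop:single}) & $\le2+\frac{\kappa-1}{\kappa}\ell$ & $\le10/3$\\
\hline
Lower: Theorem \ref{thm:main}, almost every function & $2+\frac{\kappa}{\kappa+1}\ell$ & $7/2$\\
Upper: Corollary \ref{cor:upper}, every function & $2+\frac{\kappa}{\kappa+1}\ell$ & $7/2$\\
\hline
Upper: one parity word per value, $N_q(M,2t)$ \cite{FCC} & $2+\ell$ & $4$\\
\hline
\end{tabular}
\end{table}

Taking $\ell=2$ and $\kappa$ large shows that the larger of $2t$ and the bound of Theorem \ref{thm:PR} can miss the optimum by a factor arbitrarily close to $2$. So Theorem \ref{thm:converse} fails if $\rho(f)$ is replaced by that maximum.

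Theorem \ref{thm:PR}, Corollary \ref{cor:single} and the bounds that compare a clique of $\G_j$ with a classical code all rest on one fact, for a single $j$: the ends of each edge of $\G_j$ have parities at distance at least $2t+1-j$. This fact alone cannot give Theorem \ref{thm:asym}.

\begin{prop}\label{prop:single}
In the setting of Theorem \ref{thm:asym}, suppose that $\log t=o(\log q)$. For every $f:\F_q^k\to[M]$ and $j\in[2t]$, the messages can be given words of a common length at most $(2+\frac{\kappa-1}{\kappa}\ell+o(1))t$ that are at distance at least $2t+1-j$ across every edge of $\G_j$.
\end{prop}
\begin{IEEEproof}
Let $Q$ be a power of two with $k\le Q\le2k$, and identify $\F_q$ with a subset of $\F_Q$. The syndromes of a $[k,k-j,j+1]_Q$ Reed--Solomon code colour $\G_j$ properly, and so does $f$. Hence $\G_j$ has a proper colouring with $\chi$ colours, where $\log_q\chi\le\min\{\kappa j,\ell t\}+o(t)$. By \eqref{eq:GV}, the colours can be encoded with distance $2t+1-j$ and length $\log_q\chi+2t-j+o(t)$. Finally, $\min\{\kappa j,\ell t\}-j\le(1-1/\kappa)\ell t$.
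\end{IEEEproof}

\subsection{Fixed Fields}\label{sec:fixed}
Over a small field, deleting parity symbols loses information, as it does in the Singleton bound. We can avoid this loss by applying the same lemmas to all parity words at once.

\begin{thm}\label{thm:fixed}
Assume \eqref{eq:standing}. Let $j$ be even with $2\le j\le2t$, and let $r\ge0$ be an integer with $A_q(r,2t+1-j)<M/4$. Suppose that some real $K\ge24\ln n$ satisfies
\begin{equation}\label{eq:K}
q^r\le KM,\qquad K^2MA\le n,\qquad K^4M\le S_j,\qquad K^2\lambda_j\le1 .
\end{equation}
Then a random function $f:\F_q^k\to[M]$ has $r_f(k,t)>r$ with probability at least $1-q^{-k}$.
\end{thm}
\begin{IEEEproof}
Let $f:\F_q^k\to[M]$ be any function with $r_f(k,t)\le r$. By padding, it has an FCC with parity map $p:\F_q^k\to\F_q^r$. For each $y\in\F_q^r$, Lemma \ref{lem:leaf} gives a set $T_y$ such that $g_y:=g_{T_y}$ agrees with $f$ on $p^{-1}(y)$. These sets have total size at most $q^rA\le n/K$.

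Form a graph on $\F_q^k\times\F_q^r$ by joining $(u,y)$ and $(v,y')$ when
\[
d_H(u,v)=j,\qquad d_H(y,y')\le2t-j,\qquad g_y(u)\ne g_{y'}(v).
\]
The codewords $(u,p(u))$ form an independent set. Lemma \ref{lem:container} with $D=K^2M$ places them in a container $C=C(T)$ with $|T|\le nq^r/D\le n/K$. The set
\[
W=\{(u,g_y(u)):(u,y)\in C\}
\]
contains all $n$ pairs $(u,f(u))$.

Let $X_y$ be the set of messages $v$ such that $(v,y)\in C$ and some $(v,y')\in C$ has $d_H(y,y')\le2t-j$ and $g_{y'}(v)\ne g_y(v)$. If $u,v\in X_y$ are at distance $j$, then $g_y(u)$ differs from at least one of these two values at $v$. So $(u,y)$ has a neighbour in $C$ with first entry $v$. By Lemma \ref{lem:sparse} and \eqref{eq:K}, $|X_y|\le2n/K^2$.

Fix $u$. Among the words $y$ with $(u,y)\in C$ and $u\notin X_y$, choose one for each value of $g_y(u)$ that occurs. The chosen words have pairwise distances at least $2t+1-j$. Therefore
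\[
|W|\le nA_q(r,2t+1-j)+\sum_y|X_y|<nM\left(\frac14+\frac2K\right)\le\frac{nM}3 .
\]

The set $W$ is determined by $T$ and the sets $T_y$. Tagging the elements of $T$ with $0$, we can record all of them as at most $b=2n/K$ elements of $\F_q^k\times\F_q^r\times\{0,\dots,M\}$. By \eqref{eq:K}, this set has fewer than $n^3$ elements, and $b\ge1$. Apply Lemma \ref{lem:agree} to the family of all $W$ that arise in this way. With probability at least $1-1/n$, a random function has fewer than $2n/3+8n(\ln n)/K\le n$ of its pairs in each member. Such a function has $r_f(k,t)>r$.
\end{IEEEproof}

\begin{corollary}\label{cor:fixed}
Fix $q$, $0<\theta<1$ and $0<\delta<\min\{\theta,1-\theta\}$. Let $t$ and $k/t$ be sufficiently large in terms of these constants, and let $M=\lceil(k/t)^{\theta t}\rceil$. Then
\[
N_q\big(M/4,\,(2-\theta-\delta)t\big)\le r_f(k,t)\le N_q\big(qk^2M,\,(2-\theta+\delta)t\big).
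\]
The upper bound holds for every $f:\F_q^k\to[M]$, and the lower bound for all but a fraction $q^{-k}$ of them.
\end{corollary}
\begin{IEEEproof}
Put $x=k/t$, and let $o(\cdot)$ refer to $\min\{t,x\}\to\infty$. We have $k=x^{o(t)}$ and $S_i=x^{i+o(t)}$, uniformly for $i\le2t$. In particular, \eqref{eq:standing} holds. For $r_1=\lceil2t\log_qx\rceil$, \eqref{eq:vol} gives $V_q(r_1,2t)=x^{o(t)}$. Then \eqref{eq:GV} gives $N_q(qk^2M,2t)\le r_1$. Both lengths $r$ chosen below are thus at most $r_1$, and satisfy $V_q(r,2t)\le x^{o(t)}$.

For the lower bound, take
\[
j=2\lfloor(\theta+\delta)t/2\rfloor,\qquad K=x^{\delta t/5},\qquad r=N_q(M/4,2t+1-j)-1 .
\]
Then $A_q(r,2t+1-j)<M/4$, so \eqref{eq:GV} gives $q^r\le Mx^{o(t)}\le KM$. The other conditions in \eqref{eq:K} follow from
\[
n/A\ge S_t=x^{t+o(t)},\qquad S_j=x^{(\theta+\delta)t+o(t)},\qquad\lambda_j\le x^{-(\theta+\delta)t/2+o(t)} .
\]
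Theorem \ref{thm:fixed} applies, and $2t+1-j\ge(2-\theta-\delta)t$.

For the upper bound, let $j_1=\lceil(\theta-\delta)t\rceil$. Take a code $\mathcal C$ of length $r=N_q(qk^2M,2t-j_1)$ with $qk^2M$ words and distance at least $2t-j_1$. If $j>j_1$, then $\beta(2t-j)=1$ and $\Delta_j\le M$. If $j\le j_1$, then $\Delta_j\beta(2t-j)\le S_{j_1}x^{o(t)}\le M$. The right side of \eqref{eq:scheme} is therefore at most $4qktM\le|\mathcal C|$. Theorem \ref{thm:scheme} applies, and $2t-j_1\le(2-\theta+\delta)t$.
\end{IEEEproof}

\begin{rem}
By the Singleton bound, the lower bound in Corollary \ref{cor:fixed} is at least $\log_qM+t-3$, whereas Theorem \ref{thm:PR} gives at most $\log_qM$. When $t$ is a sufficiently small constant multiple of $k$, the gain is linear in $k$ over every fixed field.
\end{rem}

\section{Discussion}
Nested independent sets extend the bound of Premlal and Rajan to a non-decreasing sequence of bounds. Over large fields, the last of them approximates the optimal redundancy of every non-constant function within a factor $\e/(\e-1)+\varepsilon$, up to an additive $O(1+\log_qk)$. In the range of Theorem \ref{thm:asym}, it is exact to first order for almost all functions, and these functions are asymptotically as hard to protect as any function with the same number of values.

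Several questions remain. We do not know whether the constant $\e/(\e-1)$ is best possible. For $\ell>\kappa-1/\kappa$, the Hamming bound no longer decides which term of \eqref{eq:rho} is smaller, and we do not determine the redundancy there. Over fixed fields, Corollary \ref{cor:fixed} is stated in terms of $N_q$, which is itself not known exactly, and we claim no new bound for classical codes. Theorems \ref{thm:main}, \ref{thm:converse} and \ref{thm:scheme} apply to linear functions, but Lemma \ref{lem:agree} needs independent values, so our argument does not evaluate $\rho(f)$ for a random linear function. Finally, our upper bounds are existence results, and it would be useful to attain them with efficient encoders.

\end{document}
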